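# Ordering the Features for Cholesky Factor Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation for ridge regression can be accelerated by interpolating the Cholesky factor of $H+\lambda I$ as a function of $\lambda$. The regression problem does not depend on the order of the features, but the factor does. We determine how much a good order can help. Let $H$ have dimension $d$ and condition number $\kappa$, and ask for relative spectral error $\varepsilon$ on every interval $[\lambda,2\lambda]$. Under the best order, the worst-case polynomial degree is

$$\Theta\big(\log(1/\varepsilon)+\min\{\log d,\ \log\log\kappa\}\big).$$

The upper bound rests on a paving theorem for Schur complements: after a symmetric permutation, every positive definite matrix has a block Cholesky factorization with $O(\log^2\kappa)$ nearly diagonal pivot blocks, whatever its dimension. We also give an $O(d^3)$ randomized pivoting rule that attains the optimal degree, up to a constant factor, when $\kappa\ge d$.

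## 1 Introduction

Tuning a regularized least-squares model requires solving $(H+\lambda I)\theta=g$ for many values of $\lambda$. The *pi*Cholesky method of Kuang, Gittens and Hamid [9] factors $H+\lambda I$ at a few of these values and fits a polynomial to the factors. Its cost is governed by the degree of that polynomial.

The method has a free choice that [9] does not examine: the order of the features. Permuting them leaves every exact hold-out error unchanged, but it replaces the curve of Cholesky factors by a different curve. *How easy to interpolate can this curve be made?*

In a prescribed order, the degree can grow like $\log d$ even when the condition number is at most 3. We show the following.

**a–** Every Hessian has a single order, valid for all $\lambda>0$, in which $\log d$ is replaced by $\log\log\kappa$.

**b–** This is optimal. Some Hessians require degree $\Omega(\min\{\log d,\log\log\kappa\})$ in every order.

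**c–** Running randomly pivoted Cholesky on $H^{-1}$ and reversing the pivots achieves $\log\log d+\log\log\kappa$.

We set up the problem in §3, prove the upper bounds in §4, and construct the hard Hessians in §5.

## 2 Related Work

The analysis in [9] bounds the root mean squared error of a quadratic fit by a quantity measuring the third derivative of the factor. It does not relate that quantity to the spectrum. In the spectral norm, the sensitivity of Cholesky factorization is governed by triangular truncation, which costs a factor $\log d$; see Edelman and Mascarenhas [4].

The closest result we know is due to Oswald and Zhou [13, Theorem 3], following a suggestion of Kashin. They apply the paving theorem of Marcus, Spielman and Srivastava [12] recursively, and deduce that any fixed Hermitian matrix can be permuted so that its triangular part is larger in norm by at most an absolute constant. We borrow their idea of recursive paving. Our problem differs in two ways: (i) the matrix to be truncated is built from the Cholesky factor, so reordering changes its entries, and (ii) one order must serve all $\lambda$. In fact, §5 shows that no absolute constant is possible here.

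Simultaneous paving of principal submatrices is studied in [15], whereas we need to pave Schur complements. For Laplacian-type matrices, block elimination with $O(\log d)$ diagonally dominant pivots appears in [10]. Our paving proof combines the exchange argument familiar from maximal-volume pivoting [7] with the discrepancy theorem of Kyng, Luh and Song [11].

Randomly pivoted Cholesky has been analyzed as a low-rank approximation method in [3, 5], and convex trace functions of its residual are used in [8]. A similar reverse deletion rule is used for volume sampling in [2]. We use the entire pivot sequence, as an order for a family of shifted matrices.

## 3 Reordered *pi*Cholesky Framework

### 3.1 Preliminaries

Throughout, $H$ is a real positive definite matrix of order $d\ge2$ with condition number at most $\kappa$, where $\kappa\ge16$. A semidefinite Hessian can be handled by absorbing part of the smallest regularization parameter into $H$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$ and all implied constants are absolute.

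Given an order $\pi$, permute $H$ accordingly and let $L(\lambda)=\operatorname{chol}(H+\lambda I)$ be the lower triangular factor. For $c>0$, the *octave* centered at $c$ is $[2c/3,4c/3]$. Let $r(H,\pi,\varepsilon)$ be the least $r$ such that, on every octave, some matrix polynomial $P$ of degree at most $r$ satisfies

$$\|L(\lambda)^{-1}P(\lambda)-I\|\le\varepsilon. \tag{1}$$

For $\varepsilon<1$, this places $PP^T$ between $(1-\varepsilon)^2(H+\lambda I)$ and $(1+\varepsilon)^2(H+\lambda I)$. We study

$$r^*(d,\kappa,\varepsilon)=\sup_H\ \min_\pi\ r(H,\pi,\varepsilon).$$

For an ordered partition $(J_1,\dots,J_k)$ of the indices of a matrix $A$, the *pivot block* at $J=J_i$ is

$$A_{JJ}-A_{JS}A_{SS}^{-1}A_{SJ},\qquad S=J_1\cup\dots\cup J_{i-1}.$$

When a partition is refined, the new pivot blocks are pivot blocks of the old ones. On positive definite matrices, pivot blocks are homogeneous and monotone in $A$. In particular, their spectra lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$.

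### 3.2 Interpolation using Complex Shifts

For a complex symmetric $B$ with $\|B-I\|<1$, define $\operatorname{chol}(B)$ by the usual recursion with principal square roots. The next lemma shows that the pivots have positive real part. Thus $\operatorname{chol}$ is analytic and $\operatorname{chol}(B)\operatorname{chol}(B)^T=B$. Any other lower triangular factor differs only in the signs of its columns.

**Lemma 3.1.** *If $B$ is complex symmetric and $\|B-I\|\le\rho<1$, then every pivot block $S$ satisfies $\|S-I\|\le\rho$. For a partition into $k$ consecutive sets, with pivot blocks $S_1,\dots,S_k$,*

$$\|\operatorname{chol}(B)\|\le(1-\rho)^{-\lceil\log_2k\rceil}\max_i\|\operatorname{chol}(S_i)\|.$$

*Proof.* Principal submatrices clearly inherit the hypothesis. Let $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$. Given $y$, choose $x$ with $B(x,y)=(0,Sy)$. Then $(B-I)(x,y)=(-x,(S-I)y)$, so

$$\|x\|^2+\|(S-I)y\|^2\le\rho^2(\|x\|^2+\|y\|^2).$$

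Hence $\|S-I\|\le\rho$. For the second claim, divide the $k$ sets into two nearly equal groups and write

$$\operatorname{chol}(B)=\begin{pmatrix}I&0\\B_{21}B_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}\operatorname{chol}(B_{11})&0\\0&\operatorname{chol}(S)\end{pmatrix}.$$

The first factor has norm at most $1+\rho/(1-\rho)=(1-\rho)^{-1}$. Induction finishes the proof. ∎

For $c>0$ and complex $|t|<1$, put

$$M_c=c\,L(c)^{-1}L(c)^{-T},\qquad F_c(t)=\operatorname{chol}(I+tM_c).$$

We have $0\prec M_c\prec I$, and $F_c(t)=L(c)^{-1}L(c+ct)$ for real $t$. Differentiating $F_cF_c^T=I+tM_c$ shows that $F_c'(0)$ is the strictly lower triangular part of $M_c$ plus half its diagonal. Define the *growth* of the order as

$$G=\sup_{c>0}\ \max_{|t|\le2/3}\|F_c(t)\|.$$

**Lemma 3.2.** *On any octave, the polynomial of degree $r\ge1$ interpolating $L$ at the Chebyshev points satisfies (1) with $\varepsilon=3^{1-r}G$.*

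*Proof.* A function analytic and bounded by $G$ in the Bernstein ellipse with parameter $\varrho$ has Chebyshev interpolation error at most $4G\varrho^{-r}/(\varrho-1)$ [16, Theorem 8.2]. The disc $|t|\le2/3$ contains the ellipse for $[-1/3,1/3]$ with $\varrho=3$. Apply this to $u^TF_c(t)v$ for unit vectors $u,v$, and use $\|F_c(t)^{-1}\|\le\sqrt{3/2}$ on that interval. ∎

This interpolant is the *pi*Cholesky fit with $r+1$ samples. Lemma 3.1 with $k=d$ gives $G\le d^C$, so every order satisfies

$$r(H,\pi,\varepsilon)=O(\log d+\log(1/\varepsilon)). \tag{2}$$

### 3.3 Choosing the Order

> **Algorithm 1 – Reverse random pivoting**
>
> **Input:** $H\succ0$. **Output:** an order of the features.
>
> 1. Set $K=H^{-1}$.
> 2. For $k=d,d-1,\dots,1$:
>    - draw $j$ with probability $K_{jj}/\operatorname{tr}K$, and put feature $j$ in position $k$;
>    - replace $K$ by $K-Ke_je_j^TK/K_{jj}$.

**Computational Complexity:** The algorithm performs one inversion and one pivoted factorization, so it takes $O(d^3)$ operations. It is run once for all $\lambda$. Each octave then needs $r+1$ exact factorizations, and each interpolated factor costs $O(rd^2)$.

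## 4 Theoretical Analysis

A dimension-free bound faces two obstacles. First, eliminating some features changes the correlations among the others, so an ordinary paving of $H$ does not survive elimination. Second, about $\log\kappa$ scales of $\lambda$ must be handled together. Treating them one after another would multiply the numbers of blocks. We address both by first selecting blocks in which no feature is well predicted by the rest. This property survives elimination and can be arranged for many matrices at once.

### 4.1 Performance Guarantees

**Theorem 4.1.** *Every $H$ has an order with $G\le(\log\kappa)^C$. Moreover, there is an absolute $\varepsilon_0>0$ such that, for all $d\ge2$, $\kappa\ge16$ and $0<\varepsilon\le\varepsilon_0$,*

$$r^*(d,\kappa,\varepsilon)=\Theta\big(\log(1/\varepsilon)+\min\{\log d,\log\log\kappa\}\big).$$

**Theorem 4.2.** *Let $0<\delta<1$. With probability at least $1-\delta$, the order produced by Algorithm 1 satisfies*

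$$G^2\le C\big(\log d\,\log\kappa+\log(1/\delta)\big).$$

*On this event, for every $0<\varepsilon<1$, Chebyshev interpolation achieves (1) on every octave with degree*

$$\log_3(1/\varepsilon)+\tfrac12\log_3\big(\log d\,\log\kappa+\log(1/\delta)\big)+O(1).$$

Take $\delta=1/d$. Together with (2), Theorem 4.2 then matches Theorem 4.1 whenever $\kappa\ge d$.

Both theorems also control the third derivative considered in [9]. Cauchy's estimate gives $\|L'''(\lambda)\|\le21\,G\,\lambda^{-3}\sqrt{\|H\|+\lambda}$.

### 4.2 Proof of the guarantee for the best order

Call a positive definite matrix $B$ *$\eta$-diagonal* if $e^{-\eta}D\preceq B\preceq e^\eta D$ for some diagonal $D$. The main step is the following result.

**Theorem 4.3 (Paving of Schur complements).** *Let $A_1,\dots,A_m$ be positive definite matrices of the same size with condition numbers at most $\kappa$, and let $0<\eta\le1$. There is an ordered partition into at most $Cm^5\eta^{-5}\log^2\kappa$ sets for which every pivot block of every $A_i$ is $\eta$-diagonal.*

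We prove it using two lemmas.

**Lemma 4.4.** *For every $\beta>0$, there is an ordered partition into at most $1+m\beta^{-1}\log\kappa$ sets for which every pivot block $B$ of every $A_i$ satisfies $B_{jj}(B^{-1})_{jj}\le e^\beta$ for all $j$.*

*Proof.* We choose the sets in rounds. Let $W$ be the set of unassigned indices, and let $B_i$ be the Schur complement of $A_i$ on $W$. Choose the next set $J\subseteq W$ to maximize

$$f(J)=e^{\beta|J|}\prod_{i=1}^m\frac{\det (B_i)_{JJ}}{\prod_{j\in J}(B_i)_{jj}}.$$

It is nonempty, since $f(\{j\})=e^\beta>f(\emptyset)$. For $j\in J$, the inequality $f(J\setminus\{j\})\le f(J)$ reads

$$\prod_i(B_i)_{jj}\,\big(((B_i)_{JJ})^{-1}\big)_{jj}\le e^\beta.$$

Each of the $m$ factors is at least 1, so each is at most $e^\beta$.

Let $B_i'$ be the Schur complements after $J$ is eliminated. For $j\in W\setminus J$, the inequality $f(J\cup\{j\})\le f(J)$ reads

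$$\prod_i(B_i')_{jj}\le e^{-\beta}\prod_i(B_i)_{jj}.$$

This product always lies between $\prod_i\lambda_{\min}(A_i)$ and $\prod_i\lambda_{\max}(A_i)$. Hence an index survives at most $m\beta^{-1}\log\kappa$ rounds. ∎

The second lemma splits such a block in two while taking roughly the square root of its condition number.

**Lemma 4.5.** *Let $\delta=7m\beta^{1/4}\le1/2$. Suppose $B_1,\dots,B_m$ have spectra in $[a,b]$, where $0<a\le1\le b$ and $a<b$, and that*

$$(B_i)_{jj}\le1,\qquad(B_i^{-1})_{jj}\le e^\beta\qquad\text{for all }i,j.$$

*Then there is an ordered partition $(J,J')$ such that, on each nonempty part, the $m$ pivot blocks satisfy the same hypotheses with an interval $[a',b']$ for which*

$$\frac{b'}{a'}=\frac{1+\delta}{1-\delta}\sqrt{\frac ba}.$$

Its proof uses the following form of the Kadison–Singer theorem.

**Theorem 4.6 ([11, Theorem 1.4], for Bernoulli variables).** *For finitely many vectors $u_j$ and any $\tau\in(0,1)$, there is a set $J$ with*

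$$\Big\|\sum_{j\in J}u_ju_j^T-\tau\sum_ju_ju_j^T\Big\|\le4\Big\|\tau(1-\tau)\sum_j\|u_j\|^2u_ju_j^T\Big\|^{1/2}.$$

*Proof of Lemma 4.5.* Put $g(x)=1-\tau+\tau x$. By continuity, choose $\tau\in(0,1)$ with $g(b)/g(a)=\sqrt{b/a}$. Define

$$Y_i=|B_i-I|\,g(B_i)^{-1}.$$

Then $\tau(1-\tau)\|Y_i\|\le1$. With $\psi(x)=x+x^{-1}-2$, we also have

$$\frac{|x-1|}{g(x)}\le\max\{|x-1|,|x^{-1}-1|\}\le\psi(x)+\sqrt{\psi(x)}.$$

Since $\psi(B_i)_{jj}\le e^\beta-1\le2\beta$, Jensen's inequality gives $(Y_i)_{jj}\le3\sqrt\beta$.

Apply Theorem 4.6 to the concatenated vectors $u_j=(Y_1^{1/2}e_j,\dots,Y_m^{1/2}e_j)$. They satisfy $\|u_j\|^2\le3m\sqrt\beta$ and $\|\sum_ju_ju_j^T\|=\|\sum_iY_i\|$, so the discrepancy is at most $4\sqrt3\,m\beta^{1/4}\le\delta$. Let $\Pi$ be the coordinate projection onto the resulting set $J$. Taking diagonal blocks gives

$$\|Y_i^{1/2}(\Pi-\tau I)Y_i^{1/2}\|\le\delta\quad\text{for every }i. \tag{3}$$

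Fix $B=B_i$ and split $E=B-I$ into its positive and negative parts, $E=E_+-E_-$. By (3),

$$|E|^{1/2}\,\Pi\,|E|^{1/2}\preceq\tau|E|+\delta g(B).$$

Compress this to the positive and negative spectral subspaces of $E$. Since $\|(E_\pm)_{JJ}\|=\|E_\pm^{1/2}\Pi E_\pm^{1/2}\|$, we obtain

$$\|(E_+)_{JJ}\|\le(1+\delta)g(b)-1,\qquad\|(E_-)_{JJ}\|\le1-(1-\delta)g(a).$$

Thus the first pivot block $B_{JJ}$ has spectrum in $[(1-\delta)g(a),(1+\delta)g(b)]$.

Replacing $(B,\tau,\Pi)$ by $(B^{-1},1-\tau,I-\Pi)$ leaves both $Y_i$ and (3) unchanged. The same argument therefore puts the spectrum of $(B^{-1})_{J'J'}$ in $[(1-\delta)g(b)/b,\ (1+\delta)g(a)/a]$. This matrix is the inverse of the second pivot block. Both intervals contain 1 and have the stated endpoint ratio. Finally, passing to a pivot block cannot increase a diagonal entry of the matrix or of its inverse. ∎

*Proof of Theorem 4.3.* Set $\delta=\eta/12$ and $\beta=(\delta/7m)^4$, and apply Lemma 4.4. On each part, scale each of the $m$ pivot blocks to have unit diagonal. They then satisfy Lemma 4.5 with $[a,b]=[1/\kappa,\kappa]$.

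A split replaces $w=\log(b/a)$ by at most $w/2+3\delta$. After $s$ rounds of splitting,

$$w\le2^{1-s}\log\kappa+6\delta.$$

This is at most $\eta$ for some $s$ with $2^s\le8\eta^{-1}\log\kappa$. Because each interval contains 1, the blocks are then $\eta$-diagonal. Their number is at most $(1+m\beta^{-1}\log\kappa)\cdot8\eta^{-1}\log\kappa$. ∎

*Proof of the upper bounds in Theorem 4.1.*

**Step 1: all real shifts.** For $\eta\le1/2$, take a geometric sequence $\lambda_i$ with ratio $e^\eta$, starting at $\eta\lambda_{\min}(H)$ and ending just above $\lambda_{\max}(H)/\eta$. It has $O(\eta^{-1}\log(\kappa/\eta))$ terms. Every $H+\lambda I$ with $\lambda>0$ is within a factor $e^{\pm\eta}$ of a scalar multiple of some $H+\lambda_iI$.

Now take any part of any ordered partition, and apply Theorem 4.3 to the pivot blocks of the matrices $H+\lambda_iI$ on that part. This divides it into at most $(\eta^{-1}\log\kappa)^C$ parts whose pivot blocks are $2\eta$-diagonal for all $\lambda>0$.

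Start from the trivial partition and refine in this way with $\eta=2^{-s}$, for $s=s_0,s_0+1,\dots$. The absolute constant $s_0$ is chosen below. At level $s$, each existing part is divided into at most $k_s=(2^s\log\kappa)^C$ parts. Fix an order compatible with all these partitions.

**Step 2: complex shifts.** Fix $c>0$ and a part $J$ at level $s$, with $\eta=2^{-s}$. Let $S(t)$ and $\widehat S(t)$ be the pivot blocks at $J$ of $H+c(1+t)I$ and $I+tM_c$, respectively. Put $D=\operatorname{diag}S(0)$ and $R=D^{-1/2}L(c)_{JJ}$. Since $L(c)$ is lower triangular,

$$T(t):=D^{-1/2}S(t)D^{-1/2}=R\,\widehat S(t)R^T.$$

Step 1 gives $\|RR^T-I\|=O(\eta)$. Lemma 3.1 then gives $\|T(t)-I\|\le|t|+O(\eta)$ for $|t|<1$.

The off-diagonal part of $T(t)$ thus has norm $O(1)$ on the unit disc. By Step 1, it has norm $O(\eta)$ on $[-1/2,1/2]$. The two-constants theorem [14] bounds its norm by $O(\eta^\alpha)$ for $|t|\le2/3$. Here $\alpha>0$ is the minimum, over that smaller disc, of the harmonic measure of $[-1/2,1/2]$ in the slit unit disc.

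Fix $|t|\le2/3$ and let $\Delta=\operatorname{diag}T(t)$. For large enough $s_0$, the diagonal entries of $\Delta$ have moduli in $[1/4,2]$, and

$$B_J:=\Delta^{-1/2}T(t)\Delta^{-1/2}\quad\text{satisfies}\quad\|B_J-I\|\le\rho_s:=C2^{-\alpha s}\le\tfrac12.$$

**Step 3: summing over levels.** Let $\gamma_s$ be the maximum of $\|\operatorname{chol}(B_J)\|$ over the parts at level $s$. The pivot block of $B_J$ at a subpart $J'$ has the form $D'B_{J'}D'$ with $D'$ diagonal. Since $B_{J'}$ has unit diagonal, Lemma 3.1 gives $\|D'\|^2\le1+\rho_s$, and then

$$\gamma_s\le(1-\rho_s)^{-\lceil\log_2k_{s+1}\rceil}(1+\rho_s)^{1/2}\gamma_{s+1}.$$

The dimension is finite and $\rho_s\to0$, so $\gamma_s\to1$. Therefore

$$\log\gamma_{s_0}\le C\sum_{s\ge s_0}2^{-\alpha s}(s+\log\log\kappa)=O(\log\log\kappa).$$

Up to column signs, $\operatorname{chol}(\widehat S(t))=R^{-1}\Delta^{1/2}\operatorname{chol}(B_J)$. Applying Lemma 3.1 to $I+tM_c$ with the level-$s_0$ partition gives

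$$\|F_c(t)\|\le C\,3^{\lceil\log_2k_{s_0}\rceil}\gamma_{s_0}\le(\log\kappa)^C.$$

This bounds $G$. Lemma 3.2 and (2) now give the upper bound on $r^*$. ∎

### 4.3 Proof of the guarantee for Algorithm 1

*Proof of Theorem 4.2.* At a given step, let $W$ be the set of unplaced features. Write $K(z)=(H_{WW}+zI)^{-1}$, padded with zeros. The matrix held by the algorithm is $K=K(0)$. Put $\omega=\|K\|/\operatorname{tr}K$, and let $\Sigma$ be the sum of $\omega$ over all $d$ steps.

**Step 1: bounding $\Sigma$.** Let $p=\lceil\log_2d\rceil$. The update is $K'=K^{1/2}QK^{1/2}$, where $Q$ projects onto the orthogonal complement of $K^{1/2}e_j$. Jensen's inequality, applied in an eigenbasis of the compression of $K$ to the range of $Q$, gives

$$\operatorname{tr}K'^p=\operatorname{tr}(QKQ)^p\le\operatorname{tr}(QK^p)=\operatorname{tr}K^p-(K^{p+1})_{jj}/K_{jj}.$$

The power mean inequality gives $\operatorname{tr}K^{p+1}\ge d^{-1/p}\|K\|\operatorname{tr}K^p$. Hence, conditionally on the past,

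$$\mathbb E\operatorname{tr}K'^p\le(1-\omega/2)\operatorname{tr}K^p.$$

So $\operatorname{tr}K^p\cdot\exp(\frac12\sum\omega)$, with the sum over completed steps, is a supermartingale. Initially $\operatorname{tr}K^p\le d\lambda_{\min}(H)^{-p}$, and after $d-1$ steps $\operatorname{tr}K^p\ge\lambda_{\max}(H)^{-p}$. The last step has $\omega=1$. Thus

$$\mathbb E\,e^{(\Sigma-1)/2}\le d\kappa^p. \tag{4}$$

**Step 2: one complex shift.** Fix $c>0$ and $|t|\le2/3$. Put $z=c(1+t)$, $A=H+cI$ and $L(z)=L(c)F_c(t)$. The column of $L(z)^{-T}$ belonging to the feature $j$ just drawn is $\pm K(z)e_j/\sqrt{K(z)_{jj}}$. Consequently,

$$\|F_c(t)^{-T}\|^2=\Big\|\sum_{\text{steps}}vv^*\Big\|,\qquad v=\frac{A^{1/2}K(z)e_j}{\sqrt{K(z)_{jj}}}.$$

For $x>0$, the ratio $(x+c)/(x+z)$ has modulus at most 3 and real part at least $3/5$. Therefore

$$K(z)^*AK(z)\preceq9K(c),\qquad|K(z)_{jj}|\ge\tfrac35K(c)_{jj},$$

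and so $\|v\|^2\le15$. With $\mu=\lambda_{\min}(H_{WW})=1/\|K\|$, we also have $\mu K\preceq(\mu+c)K(c)\preceq I$. Hence, conditionally on the past,

$$\mathbb E\,vv^*\preceq\tfrac53\,\omega(\mu+c)\,A^{1/2}K(z)K(z)^*A^{1/2}\preceq15\,\omega I.$$

We now follow the matrix Chernoff argument of [1]. The matrix $X=vv^*/15$ satisfies $0\preceq X\preceq I$, so $\mathbb Ee^X\preceq(1+2\omega)I$. By the Golden–Thompson inequality, $\operatorname{tr}\exp(\sum X)\cdot\exp(-2\sum\omega)$ is a supermartingale. Also $F_c(t)=(I+tM_c)F_c(t)^{-T}$. Markov's inequality now yields, for $u>0$,

$$\Pr\big(\|F_c(t)\|^2>42(2\Sigma+u)\big)\le de^{-u}. \tag{5}$$

**Step 3: all shifts.** Lemma 3.1 with $\rho=5/6$ and Cauchy's estimate show that $\operatorname{chol}$ is $d^C$-Lipschitz on $\|B-I\|\le2/3$. For real $t$,

$$M_{c(1+t)}=(1+t)F_c(t)^{-1}M_cF_c(t)^{-T},$$

so $M_c$ is $d^C$-Lipschitz in $\log c$. Moreover, $\|M_c\|\le c/\lambda_{\min}(H)$ and $\|I-M_c\|\le\lambda_{\max}(H)/c$.

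There is therefore a grid of at most $d^C\log\kappa$ pairs $(c,t)$, independent of the order, on which the maximum of $\|F_c(t)\|$ is at least $G-1$. Take a union bound in (5) over this grid, and apply Markov's inequality to (4). This proves the bound on $G$. Lemma 3.2 gives the degree. ∎

## 5 A Hessian That Defeats Every Order

**Theorem 5.1.** *For every large $n$, there is a positive definite $H$ with $n\le d\le n^C$ and $\log\kappa\le n^C$ such that, in every order, $\|F_c'(0)\|=\Omega(\log n)$ for some $c>0$.*

The features will form $n$ groups. If the groups appear essentially one after another, the derivative is large at $c=1$. If a noticeable part of group $i+1$ appears before group $i$ is nearly finished, it is large at a smaller scale reserved for that pair. In this section, $O(\cdot)$ applied to a vector refers to its Euclidean norm.

### 5.1 Certifying a Large Derivative

Let $M^0$ be the $n\times n$ Toeplitz matrix with diagonal $3/8$ and off-diagonal entries

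$$M^0_{jk}=\frac{\sin(\pi(j-k)/2)}{4\pi(j-k)}.$$

Its symbol takes the values $1/4$ and $1/2$, so $\frac14I\preceq M^0\preceq\frac12I$. Testing on the vector $(\mathrm i^j)_j$ shows that its strictly lower triangular part has norm at least

$$\sum_{k<n,\ k\text{ odd}}\frac{1-k/n}{4\pi k}=\Omega(\log n).$$

**Lemma 5.2.** *Fix an order and $c>0$. Put $A=I+H/c$ and $\|x\|_A^2=x^TAx$. Suppose there are positions $k_0<\dots<k_n$ and vectors $x^1,\dots,x^n$ such that:*

1. *$x^l$ is supported on the first $k_l$ positions, and $\|x^l\|_A=O(1)$;*
2. *$|v^TAx^l|\le O(1/n)\|v\|_A$ whenever $v$ is supported on the first $k_{l-1}$ positions;*
3. *$\langle x^l,x^{l'}\rangle=M^0_{ll'}+O(1/n)$.*

*Then $\|F_c'(0)\|=\Omega(\log n)$ for large $n$.*

*Proof.* Put $z^l=c^{-1/2}L(c)^Tx^l$. This vector has norm $O(1)$ and is supported on the first $k_l$ positions. Also $(z^l)^TM_cz^{l'}=\langle x^l,x^{l'}\rangle$.

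By condition 2, the first $k_{l-1}$ entries of $z^l$ have norm $O(1/n)$. Set them to zero. The resulting vectors have consecutive disjoint supports, so they form the columns of a matrix $Y$ with $\|Y\|=O(1)$. The matrix $Y^TF_c'(0)Y$ is lower triangular. Its diagonal is $O(1)$, and its entries below the diagonal are $M^0_{ll'}+O(1/n)$. Its norm is therefore $\Omega(\log n)-O(1)$. ∎

### 5.2 Construction

**Two model matrices.** Write $M^0=X^TX=Z^TZ$, with $X$ upper triangular and $Z$ lower triangular, both with positive diagonal. Define

$$T_1=(XX^T)^{-1}-I,\qquad T_2=ZZ^T(I-ZZ^T)^{-1}.$$

Their spectra lie in $[1,3]$ and $[1/3,1]$, respectively. Let $y_l=Z^{-T}e_l$ and $w_l=-Ze_l$. Then $y_l$ is supported on indices at most $l$, and $w_l$ on indices at least $l$. We have $\|y_l\|\le2$, $\|w_l\|\le1$, and

$$T_2(y_l+w_l)=-w_l,\qquad\langle w_l,w_{l'}\rangle=M^0_{ll'}. \tag{6}$$

Set $h=n^{10}$ and $p=nh^2$. Let $T_*$ be the $p\times p$ direct sum of $h^2$ copies of $T_2$.

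**A matrix insensitive to the choice of rows.** Take $p$ four-wise independent uniform signs on a uniform sample space of size $q\in[p^4,16p^4]$. The standard construction evaluates a random polynomial of degree at most three over a field of size $2^a\in[p,2p)$, and keeps one bit of each value [6]. Let $U$ be the resulting $q\times p$ sign matrix divided by $\sqrt q$. Put $u=q^{-1/2}\mathbf 1$ and $\bar U=[u,U]$.

The columns of $\bar U$ are orthonormal. If $S$ is any set of $\phi q$ rows and $\Pi_S$ is its coordinate projection, then

$$\bar U^T\Pi_S\bar U=\phi I+N_S,\qquad\|N_S\|_F^2\le2. \tag{7}$$

Indeed, the signs and their pairwise products are orthonormal functions, so (7) is Bessel's inequality for the indicator of $S$.

**A matrix that forces an order.** There are a $q\times p$ matrix $V$ and a number $1\le\Gamma\le\exp(n^C)$ such that $\bar U^TV=0$, $\|V\|\le1/n$, and the following holds. For $0\le m\le p$ and any set $J$ of $p-m$ rows, the row submatrix $V_J$ satisfies

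$$\ker V_J=\{(y,Q_Jy):y\in\mathbb R^m\},\quad\|Q_J\|\le n^{-2},\quad\operatorname{dist}(y',\ker V_J)\le\Gamma\|V_Jy'\|\ \text{ for all }y'. \tag{8}$$

To see this, note that the entries of $\bar U\bar U^T$ have modulus at most $(p+1)/q$. By diagonal dominance of its $p\times p$ principal submatrices, any $p$ rows of the integer matrix $q(I-\bar U\bar U^T)$ are independent. Every minor of

$$V_0=q(I-\bar U\bar U^T)R$$

is thus a nonzero polynomial in the entries of the $q\times p$ matrix $R$. The product of all these minors has degree at most $p2^{p+q}$. It is therefore nonzero for some integer $R$ with entries in $[0,p2^{p+q}]$. By Cramer's rule, all square submatrices of $V_0$, and their inverses, then have norms at most $\exp(n^{O(1)})$.

Set $V=V_0\operatorname{diag}(\vartheta^p,\dots,\vartheta)$. Solving $V_Jy=0$ for the last $p-m$ coordinates shows that every entry of $Q_J$ is at most $\vartheta\exp(n^{O(1)})$ in modulus. A small enough $\vartheta=\exp(-n^{O(1)})$ gives all the claims. The case $m=0$ of (8) shows that $V^\dagger V=I$ and $\|V^\dagger\|\le\Gamma$.

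**The Hessian.** Let $d=nq$, and write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^q$. Put

$$s=n^4\Gamma^2,\qquad a(x)=(u^Tx_i)_{i=1}^n,\qquad b_i(x)=V^\dagger x_i+U^Tx_{i+1}.$$

Define $H$ by

$$x^THx=a(x)^TT_1a(x)+\sum_{i=1}^{n-1}s^{-2i}\Big(b_i(x)^TT_*b_i(x)+s\|(I-VV^\dagger)x_i\|^2\Big)+s^{-2n}\|x\|^2. \tag{9}$$

Each quadratic form in parentheses has norm $O(s)$. Thus $H$ has condition number $O(s^{2n})\le\exp(n^C)$.

### 5.3 Proof of the lower bound

*Proof of Theorem 5.1.* Fix an order. Let $\sigma_i$ be the position at which the $(q-p)$-th member of group $i$ appears.

**Case 1: for every $i<n$, fewer than $q/n^2$ members of group $i+1$ appear before $\sigma_i$.**

Then $\sigma_1<\dots<\sigma_n$. Take $c=1$, $k_0=0$ and $k_l=\sigma_l$. Let $\tilde u_i$ be $u$ with the entries of the last $p$ members of group $i$ set to zero, and put $x^l=(X_{il}\tilde u_i)_i$.

Since $\|\tilde u_i-u\|=\sqrt{p/q}\le1/n$ and $\|A\|=O(1)$, conditions 1 and 3 of Lemma 5.2 hold. Using $(I+T_1)X=X^{-T}$, we get

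$$Ax^l=\big((X^{-T})_{il}\,u\big)_i+O(1/n).$$

The main term is supported on groups $i\ge l$. Each of these has fewer than $q/n^2$ members among the first $k_{l-1}$ positions. The restriction of $Ax^l$ to those positions is therefore $O(1/n)$. As $\|v\|\le\|v\|_A$, condition 2 holds.

**Case 2: for some $i<n$, at least $q/n^2$ members of group $i+1$ appear before $\sigma_i$.**

For $0\le m\le p$, let $\nu_m$ be the position of the $(q-p+m)$-th member of group $i$. Divide $\{1,\dots,p\}$ into $h$ consecutive runs of length $hn$. For some run $(m_0,m_0+hn]$, at most $q/h$ members of group $i+1$ appear between $\nu_{m_0}$ and $\nu_{m_0+hn}$. Let $S$ be the members of group $i+1$ that appear before $\nu_{m_0}$. Then $\phi=|S|/q\ge n^{-2}$.

This run contains $h$ blocks of $T_*$, each indexing $n$ columns of $U$. By (7), for one block $(m_1,m_1+n]$, the corresponding columns of $N_S$ have Frobenius norm at most $\sqrt{2/h}$. Regard $y_l$ and $w_l$ as vectors in $\mathbb R^p$ supported on this block. Set

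$$c=\phi s^{-2i},\qquad k_l=\nu_{m_1+l}.$$

By (8), there is $\hat y_l=y_l+O(n^{-2})$ such that $V\hat y_l$ vanishes on the members of group $i$ after position $k_l$. Define $x^l$ to be zero outside groups $i$ and $i+1$, with

$$x_i^l=\phi^{1/2}V\hat y_l,\qquad x_{i+1}^l=\phi^{-1/2}\Pi_S(Uw_l-\xi_lu),\qquad\xi_l=\phi^{-1}u^T\Pi_SUw_l.$$

This vector has the required support, and $u^Tx^l_{i+1}=0$. By the choice of block, $\xi_l=O(n^{-3})$ and $\phi^{-1}U^T\Pi_SUw_l=w_l+O(n^{-3})$. So $x^l$ is within $O(1/n)$ of the vector $\phi^{-1/2}\Pi_SUw_l$ placed in group $i+1$. Condition 3 now follows from (6). We also obtain

$$b_i(x^l)=\phi^{1/2}\big(y_l+w_l+O(1/n)\big),\qquad T_*b_i(x^l)=\phi^{1/2}\big(-w_l+O(1/n)\big). \tag{10}$$

Because $\bar U^TV=0$ and $u^Tx^l_{i+1}=0$, the vector $x^l$ lies in the kernel of the first term of (9) and of every summand with index below $i$. Also $(I-VV^\dagger)x_i^l=0$. After division by $c$, all later terms together have norm $O(n^2/s)=O(n^{-2})$. Hence, for every $v$,

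$$v^TAx^l=v^Tx^l+\phi^{-1}b_i(v)^TT_*b_i(x^l)+O(n^{-2})\|v\|. \tag{11}$$

Taking $v=x^l$ gives $\|x^l\|_A=O(1)$, so condition 1 holds.

For condition 2, observe from (9) that

$$\|v\|\le\|v\|_A,\qquad\|b_i(v)\|\le\sqrt{3\phi}\,\|v\|_A,\qquad\|(I-VV^\dagger)v_i\|\le s^{-1/2}\|v\|_A. \tag{12}$$

Substituting (10) into (11) therefore gives

$$v^TAx^l=-\phi^{-1/2}\Big(v_{i+1}^T(I-\Pi_S)Uw_l+w_l^TV^\dagger v_i\Big)+O(1/n)\|v\|_A.$$

Let $v$ be supported on the first $k_{l-1}$ positions. As $\phi^{-1/2}\le n$, it suffices to bound each term in parentheses by $O(n^{-2})\|v\|_A$.

For the first term, $(I-\Pi_S)v_{i+1}$ has at most $q/h$ nonzero entries, and each entry of $Uw_l$ has modulus at most $\sqrt{n/q}$. The term is thus at most $\sqrt{n/h}\,\|v\|$ in modulus.

For the second, put $y=V^\dagger v_i=b_i(v)-U^Tv_{i+1}$, so that $\|y\|=O(\|v\|_A)$. Let $m=m_1+l-1$. The vector $v_i$ vanishes on a set $J$ of $p-m$ rows, so (12) gives $\|V_Jy\|\le s^{-1/2}\|v\|_A$. By (8) and $\Gamma s^{-1/2}=n^{-2}$, the coordinates of $y$ beyond $m$ have norm $O(n^{-2})\|v\|_A$. The vector $w_l$ is supported on those coordinates, which gives the bound.

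Lemma 5.2 thus applies in both cases. ∎

*Proof of the lower bound in Theorem 4.1.* Take $H$ from Theorem 5.1, any order, and the corresponding $c$. Put $\ell=\log_2(2d)=\Theta(\log n)$. Then $\|F_c'(0)\|\ge\gamma\ell$ for an absolute $\gamma\in(0,1)$.

Lemma 3.1 gives $\|F_c(t)\|\le5$ for $|t|\le1/\ell$. By Cauchy's estimates,

$$\|F_c(t)-I-tF_c'(0)\|\le10\,\ell^2|t|^2\qquad\text{for }|t|\le1/(2\ell).$$

At $t_0=\gamma/(20\ell)$, it follows that $\|F_c(t_0)-F_c(0)\|\ge\gamma^2/40$.

Suppose $P$ has degree $r$ and satisfies (1) on this octave with $\varepsilon\le\gamma^2/320$. On $[-1/3,1/3]$, the polynomial $Q(t)=L(c)^{-1}P(c+ct)$ satisfies $\|Q-F_c\|\le2\varepsilon$ and $\|Q\|\le3$. Bernstein's inequality gives $\|Q'\|\le Cr$ on $[-1/6,1/6]$. Hence

$$\gamma^2/80\le\|Q(t_0)-Q(0)\|\le Crt_0,$$

and $r=\Omega(\log n)$.

Given arbitrary $d$ and $\kappa$, take $n=\lfloor\min\{d,\log\kappa\}^{1/C}\rfloor$. Pad $H$ to dimension $d$ by a direct sum with $\|H\|I$. In any order the two summands factor independently, so the bound persists. This gives $r^*=\Omega(\min\{\log d,\log\log\kappa\})$ whenever that minimum exceeds an absolute constant.

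Finally, take $H=I$ and $c=1$. Then $F_c(t)=f(t)I$ with $f(t)=\sqrt{1+t/2}$, and $|f^{(k)}|\ge C^{-k}k!$ on $[-1/3,1/3]$ for $k\ge1$. Consider the $(r+1)$-th finite difference with step $2/(3(r+1))$ across this interval. It annihilates polynomials of degree $r$, while its value on $f$ has modulus at least $C^{-r-1}$ by the mean value theorem. Thus $2^{r+2}\varepsilon\ge C^{-r-1}$, and $r^*=\Omega(\log(1/\varepsilon))$ once $\varepsilon_0$ is small enough. The larger of the two lower bounds is at least half their sum. ∎

The same argument applies to $H=T_1$ in its given order, where $M_1=M^0$. This is the example mentioned in §1: its condition number is at most 3, yet it requires degree $\Omega(\log d)$. By Theorem 4.1, degree $O(\log(1/\varepsilon))$ suffices after reordering.

## 6 Conclusions & Future Work

We determined, up to constant factors, the degree needed to interpolate the Cholesky regularization path when the features may be reordered. A good order removes the dependence on dimension, at a doubly logarithmic cost in the condition number that cannot be avoided. A simple random pivoting rule attains the optimal rate when $\kappa\ge d$.

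These are worst-case results in exact arithmetic. We have not optimized the constants or measured running times. The lower bound concerns the factor error (1); we make no claim about optimal degrees for the hold-out error alone.

Two questions remain. Our dimension-free order uses exact determinant maximization and an existence theorem, and we have not shown how to compute it efficiently. Also, the Hessian of §5 uses many widely separated values of $\lambda$. We do not know whether degree $O(\log(1/\varepsilon))$ always suffices if each octave may have its own order.
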